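# The Cost of Reproducible Files in Model-Driven Lossless Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mismatch-tolerant codes allow a file compressed with a predictive model on one machine to be decompressed on another whose next-token probabilities differ. They do not make the two machines *write* the same file. We determine what this second guarantee costs. Suppose that the machines share a random seed, that their probabilities agree within a factor $c$, and that on each message of $M$ tokens from an alphabet of size $N$ their files may differ with probability at most $\rho\le 1/2$. Suppose also that the decoder calls the model on at most $L$ contexts of each length, in expectation, with other computation unrestricted. Writing $\Lambda=M\ln c/\rho$, we prove that the optimal worst-case redundancy is

$$\min\Big\{M\log N,\ \Lambda\sqrt M,\ \Lambda+\frac{\Lambda^2}{\log 2L}\Big\}$$

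up to constant factors and an additive logarithmic term. For fixed $c>1$, $\rho$ and $N$, we also show that unless $L$ is exponential in $M$, there are sources of arbitrarily small entropy rate whose files occupy a fraction $1-\rho-o(1)$ of the uncompressed length.

## I. Introduction

This paper asks whether a compressor built on a non-deterministic predictive model can produce the same output on every machine.

### A. Model-Driven Compression and Non-Determinism

A model that predicts each token from its context can drive an entropy coder, and large language models give excellent compression in this way [4]. However, the predictions of such a model depend on the hardware and software that evaluate it. Hu and Tang [1] describe this by a factor $c$ bounding the ratio between two machines' probabilities, and give a code that decodes correctly under that bound.

Their encoder sends the probability bucket of each token, followed by enough bits of the token's *longform* to separate it from its rivals. Both parts depend on the encoder's own predictions. Two machines can therefore read each other's files, yet write different files for the same text.

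### B. Reproducible Files

Checksums, signatures, content-addressed storage and reproducible builds all identify an archive by its bits. For these uses we want compression to be *reproducible*: the file should depend on the message and, with high probability, not on the machine.

Rounding the predictions is the obvious remedy, but in a long message some prediction will fall near a rounding boundary. Another remedy is to send a hash of the whole message. This is nearly independent of the machine, but decoding it takes exponentially many model calls. We ask what is possible between these extremes.

### C. Previous Work

PMATIC [2], its refinement [3], and the code of [1] tolerate mismatch with one model call per token. Compression with uncertain priors [6]–[8] studies the same multiplicative mismatch for a single symbol. Applied to a whole message, the code of Juba, Kalai, Khanna and Sudan [6] has redundancy $2M\log c+O(1)$. None of these works guarantees that two encoders agree. Integer inference [5] removes the mismatch by changing the model, and stable source coding [9] concerns perturbations of the message. We know of no earlier bounds for the problem studied here.

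Our definition adapts replicability from learning theory [10]; see [11] for recent results on composition. The algorithm uses Poisson selection [15], [16], exponential races, whose margins are also used to verify non-deterministic inference [17], and the spine construction for branching processes [18]. Combining correlated sampling with Hellinger distance to gain a square root over the union bound is an idea from work on parallel repetition and foams [12]–[14]. The conditioning step in our lower bound follows Raz [19] and Holenstein [20].

### D. Main Contributions

We find the worst-case redundancy of reproducible compression for all $M,N,c,L$ and $\rho\le1/2$, up to constant factors and a logarithmic term (Theorem 1). With one call per token it grows *quadratically* in the message length, until $M\approx(\rho/\ln c)^2$. By then it is a constant per token, however small the mismatch is. Additional calls divide the quadratic term only by their logarithm.

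For fixed mismatch, we show that subexponentially many calls allow essentially no worst-case compression of long messages (Theorem 2). This applies to every reproducible redesign of the one-pass codes in [1]–[3].

Our bounds count model calls only, and our encoder is not computationally efficient. Section II states the results, Sections III and IV give the algorithm and its analysis, and Section V proves the lower bounds.

### E. Notation

We write $\log$ for the base-2 logarithm, $\ln$ for the natural one, and $z^-=\max(0,-z)$. Relative entropy $\mathrm{KL}$ is in nats. For probability densities, let

$$d^2(f,f')=1-\int\sqrt{ff'}=\tfrac12\|\sqrt f-\sqrt{f'}\|_2^2 .$$

This is subadditive over products, and satisfies $\mathrm{TV}\le\sqrt2\,d$ and $2d^2\le\mathrm{KL}$. We use the Mecke equation [21, Thm. 4.1]: for a Poisson process $\Pi$ of intensity $\lambda$ and $F\ge0$,

$$\mathbb E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\int\mathbb E F(z,\Pi)\,\lambda(dz).$$

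## II. Problem Setting and Mismatch Assumptions

A message is a string $x\in\mathcal X^M$, where $N=|\mathcal X|\ge2$ and $M$ is known to both sides. A model $P$ gives a positive distribution $p(\cdot\mid u)$ for each context $u$, and $P(x)=\prod_i p(x_i\mid x_1^{i-1})$. As in [1], two models are *close* if

$$|\ln p(y\mid u)-\ln p'(y\mid u)|<\delta:=\ln c\qquad\text{for all }u,y. \tag{1}$$

All machines share a random seed, independent of the model and message. The encoder maps the seed, $P$ and $x$ to a file $Y$. For each seed, the possible files form a prefix-free set. The decoder has the seed, $Y$, and a model $P'$ that it accesses by calls. It may call a context only after calling all prefixes of that context.

- The code is **tolerant** if it decodes correctly, almost surely, whenever $P$ and $P'$ are close.
- It has **width $L$** if, for all $x$ and close $P,P'$, the expected number of contexts of each length called by the decoder is at most $L$.
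- It is **$\rho$-reproducible** if, for all $x$ and close $P,P'$, encoding $x$ with $P$ and with $P'$ gives different files with probability at most $\rho$.
- Its **redundancy** is $\sup_{P,x}\big(\mathbb E|Y|-\log\frac1{P(x)}\big)$.

Throughout, $c>1$, $0<\rho\le1/2$, $L\ge1$, and

$$\Lambda=\frac{M\delta}{\rho},\qquad \mathcal E=\log\frac{M\log N}{\rho},\qquad \Phi=\min\Big\{M\log N,\ \Lambda\sqrt M,\ \Lambda+\frac{\Lambda^2}{\log 2L}\Big\}.$$

**Theorem 1.** *Let $R^*$ be the infimum of the redundancy of tolerant, $\rho$-reproducible codes of width $L$. For an absolute constant $C$,*

$$\Phi/C-C\ \le\ R^*\ \le\ C(\Phi+\mathcal E).$$

*The lower bound holds even if decoding need only succeed when $P'=P$, and redundancy is averaged over $x\sim P$.*

**Theorem 2.** *Fix $N,c,\rho$ and $\gamma>0$. There is $\kappa>0$ such that, for all large $M$, some random model $P$ has the following properties. Its mean entropy is at most $\gamma M$. Every $\rho$-reproducible code of width at most $2^{\kappa M}$ that decodes correctly when $P'=P$ satisfies*

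$$\mathbb E|Y|\ \ge\ (1-\rho)M\log N-\gamma M\qquad\text{for }x\sim P.$$

The factor $1-\rho$ is optimal for the codes in Theorem 2. The seed can choose arithmetic coding with probability $\rho$, and the uncompressed message otherwise.

## III. Algorithm

The seed contains an infinite list of random *trials*. A trial tells a decoder how to move through contexts using its own predictions. The encoder names a trial that leads to $x$, chosen from a density that varies smoothly with its model. This smoothness makes two encoders likely to name the same trial.

Both sides first replace $p$ by $(1-\frac1{2M})p+\frac1{2MN}$. This preserves (1) and increases $\log\frac1{P(x)}$ by at most one bit. We may thus assume $\log\frac1{P(x)}\le M\log(2MN)$.

### A. Trials

Split the positions into $K$ blocks, with endpoints $0=n_0<\dots<n_K=M$. In an *ordinary tree* of depth $b$, the children of each node above depth $b$ are the points $(y,t)$ of an independent unit-rate Poisson process on $\mathcal X\times(0,\infty)$. A trial $\xi$ contains an independent ordinary tree of depth $n_k-n_{k-1}$ for each $k$ and each $u\in\mathcal X^{n_{k-1}}$. A node of that tree *spells* $u$ followed by the tokens on its path.

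Given a model, a child $(y,t)$ of a node spelling $w$ has *time* $t/p(y\mid w)$. The times of the children form a unit-rate Poisson process, and their tokens are independent draws from $p(\cdot\mid w)$. A child's *rival time* $T$ is the least time among its siblings.

Each block uses one of three modes, which assign to each child a *scale* $A$ and a *bias* $D$:

$$\text{I: }A=D=T,\qquad\text{II: }A=T,\ D=1,\qquad\text{III: }A=D=1.$$

The *ratio* $v$ of a child is its time divided by $A$. Passing to a close model changes times by factors in $[c^{-1},c]$ and ratios by factors in $[c^{-2},c^2]$.

### B. Encoder

Each block, of length $b$, has a probability density $G$ on $(0,\infty)^b$, specified below. For block $k$, let $p_1,\dots,p_b$ be the model's probabilities of the true tokens. In the tree attached to $x_1^{n_{k-1}}$, set

$$f_k(\xi)=\frac1{p_1\cdots p_b}\sum_{\text{leaves spelling }x_1^{n_k}}G(v_1,\dots,v_b)\prod_{i=1}^b\frac{D_i}{A_i}, \tag{2}$$

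where $v_i,A_i,D_i$ are taken along the path to the leaf. Let $f=\prod_k f_k$.

**Lemma 1.** *The function $f_k$ is a probability density with respect to the law of an ordinary tree. A tree with this density, called a planted tree, can be generated along a distinguished path, the spine, as follows.*

1. *Draw $(v_1,\dots,v_b)\sim G$.*
2. *Independently for each $i$, draw the siblings of the $i$th spine node with density $D_i$ relative to the Poisson law.*
3. *Give that spine node the true token and the coordinate $t_i=p_iA_iv_i$.*
4. *Grow ordinary trees below all siblings.*

*Proof.* Apply the Mecke equation once at each depth. The sum over leaves becomes a Lebesgue integral over $t_1,\dots,t_b$, with independent Poisson siblings and ordinary trees below them. Substituting $t_i=p_iA_iv_i$ leaves the density $G(v)\prod_iD_i$. It integrates to one because the first arrival of a unit-rate process has mean one. ∎

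The seed contains independent trials $\xi_1,\xi_2,\dots$ and the arrival times $\alpha_1<\alpha_2<\cdots$ of an independent unit-rate Poisson process. The encoder selects

$$J=\arg\min_j\ \alpha_j/f(\xi_j).$$

The following properties are standard [15], [16]; we include the short proof.

**Lemma 2.** *The trial $\xi_J$ has density $f$, and $\mathbb E\log J\le\mathbb E\log f(\xi_J)+1$. If $J'$ is selected using $f'$, then $\mathbb P[J\ne J']\le2\sqrt2\,d(f,f')$.*

*Proof.* The minimum value is a unit exponential, independent of $\xi_J$, and $\xi_J$ has density $f$. Given these, the expected number of earlier arrivals is at most $\alpha_J$. Hence $\mathbb E[J\mid\xi_J]\le f(\xi_J)+1$. Jensen's inequality and $\mathbb E[1/f(\xi_J)]\le1$ give the bound on $\mathbb E\log J$.

By the Mecke equation, $\mathbb P[J=J']$ is the integral, over $\xi$ with $f(\xi)f'(\xi)>0$, of the reciprocal of $\int\max\{f/f(\xi),f'/f'(\xi)\}$. This is at least $\int\min(f,f')\big/\int\max(f,f')\ge1-2\,\mathrm{TV}(f,f')$. ∎

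Thus, in $\xi_J$, the trees attached to prefixes of $x$ are planted, the others are ordinary, and all are independent. We write $J$ in the Elias code, using at most $\log J+2\log(1+\log J)+1$ bits. Consequently, for $\Delta\ge0$,

$$\mathbb E\ln f(\xi_J)\le\ln\tfrac1{P(x)}+\Delta\quad\Longrightarrow\quad J\text{ costs }\log\tfrac1{P(x)}+O(\Delta+\mathcal E)\text{ bits on average.} \tag{3}$$

#### 1) One-pass version

Every block has length one. Choose $\eta>0$ so that $\max(\eta,\eta^2)=80\Lambda^2/M$. Let $G$ be the density of $v=e^{-2\delta-\zeta}$, where $\zeta>0$ is chosen as follows.

- If $\eta\le1$, use mode I, and give $\zeta$ density proportional to $e^{-\zeta}\min(1,\zeta/\eta)^2$.
- If $\eta>1$, use mode II, and let $\zeta$ be $\eta$ times the variable defined for $\eta=1$.

The file is the code of $J$.

#### 2) Search version

This version takes a parameter $W\ge1$ with $MW^2\ge4000\Lambda^2$. All blocks have length

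$$\bar b=\min\{M,\lfloor MW^2/(4000\Lambda^2)\rfloor\},$$

except that the last may be shorter. For every block length $b$,

$$M\bar b\,\delta^2\le\rho^2W^2/4000,\qquad b\delta\le W/100. \tag{4}$$

Put $m=W^2/b$. Use mode I if $m<1$ and mode III otherwise. Define

$$\sigma=\frac{e^{-m}}{\Gamma(1+m)},\qquad a(v)=(v/\sigma)^{1/m},\qquad g(v)=e^{m-a(v)}.$$

Then $g$ is a probability density, under which $a(v)$ is a Gamma variable with mean and variance $m$. Also $\sigma\le1$, since Jensen's inequality gives $\ln\Gamma(1+m)\ge-0.58\,m$. Writing $a_i=a(v_i)$, let

$$S(v)=\max_{j\le b}\Big|\sum_{i\le j}(a_i-m)\Big|,\qquad \chi=\min\Big\{1,\max\Big\{0,\,2-\frac S{2W}\Big\}\Big\},\qquad G=\frac{\chi^2}{Z}\prod_ig(v_i),$$

where $Z$ normalizes $G$. Kolmogorov's maximal inequality gives $Z\ge3/4$. On the support of $G$ we have $S\le4W$.

Call a node *$r$-admissible* if $\sum_{i\le j}a_i\le jm+rW$ for all $j$ up to its depth.

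The seed also gives every string an independent infinite random longform. The $k$th *check* is the first $\ell_k$ bits of the longform of $x_1^{n_k}$. With $\Omega=e^{13W}$ and $\varepsilon=\rho/(4\lceil M\log N\rceil)$, take

$$\ell_k=\lceil\log2\Omega\rceil\quad(k<K),\qquad \ell_K=\lceil\log(2\Omega/\varepsilon)\rceil.$$

An *$r$-search* of $\xi_J$ starts with the list containing the empty string. In block $k$, it explores the $r$-admissible nodes of the trees attached to the strings on its list. The new list consists of the strings spelled by $r$-admissible leaves whose longforms match the $k$th check.

The encoder runs a 6-search with $P$, obtaining lists $U_1,\dots,U_K$. If $U_K=\{x\}$, it writes a zero, the code of $J$, and the checks. Otherwise it writes a one and the uncompressed message.

### C. Decoder and Correctness Proof

In the one-pass version, the decoder takes the tree of $\xi_J$ attached to the tokens decoded so far. It outputs the token of the earliest child under $P'$.

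In the search version, unless the message is uncompressed, the decoder runs a 5-search with $P'$. It obtains lists $\hat U_k$ and outputs the element of $\hat U_K$.

**Proposition 1.** *Both versions are tolerant.*

For the search version we use the following lemma.

**Lemma 3.** *Suppose $a_1+\dots+a_j\le6W^2$, and each ratio is multiplied by a factor in $[c^{-2},c^2]$. Then each partial sum up to $j$ changes by at most $24b\delta\le W$.*

*Proof.* Each $a_i$ is multiplied by $e^h$ with $|h|\le2\delta/m=2b\delta/W^2\le1$, and $|e^h-1|\le2|h|$. ∎

*Proof of Proposition 1.* In the one-pass version, the spine node has the true token and ratio below $c^{-2}$ under $P$. Under $P'$ its ratio is below one, so it is the earliest child. Induction on the position finishes this case.

In the search version, $jm+5W\le6W^2$. By Lemma 3, for $r\le5$, a node that is $r$-admissible under one model is $(r+1)$-admissible under a close model. Each spine is 4-admissible under $P$. Induction gives

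$$x_1^{n_k}\in\hat U_k\subseteq U_k.$$

Hence $U_K=\{x\}$ implies $\hat U_K=\{x\}$. ∎

## IV. Performance Analysis

We first reduce the smoothness of $f_k$ to that of $G$. Let $G_\lambda$ be the density of $(\lambda_iv_i)_i$ when $v\sim G$.

**Lemma 4.** *For the block densities of two close models,*

$$d^2(f_k,f_k')\le\sup_{|\ln\lambda_i|\le2\delta}d^2(G,G_\lambda)+\begin{cases}b\delta^2/8&\text{in mode I},\\0&\text{otherwise}.\end{cases}$$

*Proof.* Forgetting which path is the spine cannot increase $d$, so we compare the two constructions of Lemma 1. Given the siblings, the vectors $(t_i)$ differ in law by the coordinatewise scaling $\lambda_i=p_i'A_i'/(p_iA_i)$, and $|\ln\lambda_i|\le2\delta$.

The laws of the siblings differ only in mode I. There, at each depth,

$$\mathbb E\sqrt{TT'}\ge\frac{\mathbb E[T+T']}{2\cosh(\delta/2)}\ge e^{-\delta^2/8}.$$

Multiplying these bounds on $1-d^2$ proves the claim. ∎

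### A. One-Pass Version

**Proposition 2.** *The one-pass version has width one, is $\rho$-reproducible, and has redundancy $O\big(\Lambda+\min\{\Lambda^2,\Lambda\sqrt M\}+\mathcal E\big)$.*

*Proof.* Let $\psi$ be the square root of the density of $\zeta$, extended by zero to $\mathbb R$. It is absolutely continuous, so $d^2(G,G_\lambda)\le2\delta^2\|\psi'\|_2^2$. Also $G(v)=\psi(\zeta)^2e^{2\delta+\zeta}$. At most one child has ratio below one, so (2) has at most one nonzero term.

Suppose $\eta\le1$. The normalizing constant of $\psi^2$ lies in $[e^{-\eta},1]$. Hence

$$\|\psi'\|_2\le\tfrac12+\sqrt{e/\eta}\le2.15/\sqrt\eta,\qquad \ln f_k\le\ln\tfrac1{p_1}+2\delta+\eta.$$

Suppose $\eta>1$. Scaling gives $\|\psi'\|_2\le2.15/\eta$, $\psi^2\le e$ and $\mathbb E\zeta\le e\eta$. The spine's rival time is a unit exponential, so $\mathbb E\ln(1/T)<1$. Hence

$$\mathbb E\ln f_k\le\ln\tfrac1{p_1}+2\delta+5\eta.$$

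In both cases, Lemma 4 and subadditivity give

$$d^2(f,f')\le\frac{10M\delta^2}{\max(\eta,\eta^2)}=\frac{\rho^2}8.$$

Lemma 2 now gives reproducibility. Since $M\eta=O(\min\{\Lambda^2,\Lambda\sqrt M\})$ and $M\delta\le\Lambda$, the redundancy follows from (3). ∎

### B. Search Version

**Lemma 5.** *In the search version, $d^2(f_k,f_k')\le120(b\delta/W)^2$ for close models.*

*Proof.* Two Gamma laws of shape $m$ whose scales differ by a factor $e^h$ satisfy $1-d^2=\cosh(h/2)^{-m}\ge e^{-mh^2/8}$. Here $|h|\le2\delta/m$. So the square roots of $\prod_ig(v_i)$ and its rescaling are at $L^2$ distance at most $\sqrt{b\delta^2/m}=b\delta/W$.

If $\chi$ or its rescaling is nonzero at a point, Lemma 3 applies there. The two therefore differ everywhere by at most $12b\delta/W$. It follows that

$$d^2(G,G_\lambda)\le\tfrac12\cdot\tfrac43\,(13b\delta/W)^2.$$

In mode I we have $m<1$, so the extra term in Lemma 4 is at most $(b\delta/W)^2/8$. ∎

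Define the *weight* of a node at depth $j$, under $P$, to be $\prod_{i\le j}g(v_i)=\exp(jm-\sum_{i\le j}a_i)$.

**Lemma 6.** *The expected total weight at each depth is one in an ordinary tree and at most $e^{7W}$ in a planted tree.*

*Proof.* In an ordinary tree, the Mecke equation shows that the expected sum of $g(v)$ over the children of a node is $\mathbb E[A]\int g=1$. This proves the first claim.

In a planted tree, every spine node has weight at most $e^{4W}$. Let $\beta_i$ be the sum of $g(v)$ over the siblings of the $i$th spine node. The trees below those siblings are ordinary, so the expected weight at any depth is at most

$$e^{4W}\Big(1+\sum_i\mathbb E\beta_i\Big).$$

Since $G\le\frac43\prod_ig(v_i)$, it suffices to bound $\mathbb E\beta_i$ when the spine ratio has density $g$, and then multiply by $4/3$. In mode III this expectation is $1\le m$.

In mode I, use the Mecke equation and the independence of tokens and times. The expectation equals $\mathbb E\sum g(v)g(v')$, summed over ordered pairs of distinct children in an ordinary tree. Given the earliest time $T_1$, the ratios of the other children form a Poisson process of rate $T_1$ on $(1,\infty)$. We have $g\le e$, and $\int_1^\infty g\le\mathbb P[a>1]\le m$ because $\sigma\le1$. Separating the pairs that contain the earliest child, the expectation is at most

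$$2em\,\mathbb ET_1+m^2\,\mathbb ET_1^2\le8m.$$

Thus $\sum_i\mathbb E\beta_i\le11W^2$, and the total is at most $12W^2e^{4W}\le e^{7W}$. ∎

**Proposition 3.** *The search version has width at most $2e^{13W}$, is $\rho$-reproducible, and has redundancy $O(W+\Lambda^2/W+\mathcal E)$.*

*Proof.* A 6-admissible node has weight at least $e^{-6W}$. By Lemma 6, each tree has at most $\Omega$ such nodes at each depth, in expectation.

Let $F_k=\mathbb E|U_k|-1$, with $F_0=0$. The trees of block $k$ are independent of $U_{k-1}$, and a false string passes the next check with probability $2^{-\ell_k}$. Therefore

$$F_k\le2^{-\ell_k}\Omega\,(1+F_{k-1}).$$

Induction gives $F_k\le1$ for all $k$, and $F_K\le\varepsilon$. The decoder calls only contexts that the 6-search explores, so its width is at most $2\Omega$.

By Lemma 5 and (4),

$$d^2(f,f')\le120M\bar b\,\delta^2/W^2\le\rho^2/32.$$

Two encoders thus choose different indices with probability at most $\rho/2$. Their checks are identical, and each stores the message uncompressed with probability at most $\varepsilon\le\rho/4$. This proves reproducibility.

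Finally, $p_1\cdots p_bf_k$ is at most $4/3$ times the total weight at depth $b$. Lemma 6 and Jensen's inequality give $\mathbb E\ln f\le\ln\frac1{P(x)}+8KW$. The checks cost $O(KW+\mathcal E)$ bits, and the flag and uncompressed case add $O(1)$ bits on average. Now apply (3), using $K\le1+8000\Lambda^2/W^2$. ∎

### C. Proof of the Upper Bound in Theorem 1

Storing the message uncompressed achieves the first term of $\Phi$. Proposition 2 achieves the second, and also the third if $\Lambda<1$ or $\ln L<14$.

Otherwise set $W=\min\{\Lambda,(\ln L)/14\}\ge1$, so that $2e^{13W}\le L$. If $MW^2\ge4000\Lambda^2$, use Proposition 3. If not, then $\Lambda\sqrt M=O(\Lambda^2/W)$, and we use Proposition 2. In either case the redundancy is $O(\Lambda+\Lambda^2/\log2L+\mathcal E)$. ∎

## V. Lower Bounds

Fix a $\rho$-reproducible code of width $L$ that is correct when $P'=P$. In this section $W=\log2L$, and $R$ is the supremum over $P$ of $\mathbb E_{x\sim P}|Y|$ minus the entropy of $P$. Prefix-freeness gives $R\ge0$.

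We construct a model with $K$ independent blocks, each having an adjustable confidence level. If the file is short, it nearly determines how surprising each block is. If it is reproducible, it is insensitive to a change in one block about $\sqrt K$ times larger than the changes it must withstand in all blocks at once. These two properties conflict.

### A. A Family of Models

Let $X$ be uniform on $\mathcal X$. Let $Z\in\mathbb R^{\mathcal X}$ have independent coordinates with density $e^{-|z|}/2$. For $s\ge0$, the *hint* $h$ is $Z$ with $s$ added to coordinate $X$. The posterior of $X$ given $h$ is

$$p_s(y)\propto\exp(|h_y|-|h_y-s|).$$

Write $H_s=\mathbb E\ln(1/p_s(X))$.

**Lemma 7.** *With $X$ and $Z$ fixed, each $\ln p_s(y)$ is 2-Lipschitz in $s$, and $p_0$ is uniform. Moreover, $H_s\le Ne^{-s}(1+s/2)^2$.*

*Proof.* The exponent is $|Z_y|-|Z_y-s|$ for $y\ne X$ and $|Z_y+s|-|Z_y|$ for $y=X$. Each is 1-Lipschitz, and normalizing at most doubles the constant.

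For the last claim, $\ln(1+z)\le\sqrt z$ gives

$$\ln\frac1{p_s(X)}\le\sum_{y\ne X}\sqrt{\frac{p_s(y)}{p_s(X)}}.$$

Each term has mean $\big(\frac12\int e^{-(|z|+|z-s|)/2}dz\big)^2=e^{-s}(1+s/2)^2$. ∎

Split the positions into $K\le M$ blocks with lengths $b_k\ge\lfloor M/K\rfloor\ge M/(2K)$, ending at positions $n_k$. Fix $E>0$. Block $k$ has an independent *state* $\omega_k$, with law $\pi_k$, consisting of

- a uniform point $\theta_k$ on the circle $\mathbb R/2E\mathbb Z$, and
- an independent pair $(X_i,Z_i)$ for each position $i$ in the block.

The hints of the block use $s=|\theta_k|$, the distance from $\theta_k$ to zero. Let $X^{(k)}$ denote its tokens, and let $\Sigma_k$ consist of $\theta_k$ and the hints. The pair $(\Sigma_k,X^{(k)})$ determines $\omega_k$. The block's surprisal is

$$\iota_k(\omega_k)=-\ln\mathbb P[X^{(k)}\mid\Sigma_k].$$

The message is $X_1^M$. To define the model, first draw a table containing an independent copy of $\Sigma_k$ for each $k$ and each context of length $n_{k-1}$. Then overwrite the entries at the prefixes of the message by $\Sigma_1,\dots,\Sigma_K$. Within each block, the model predicts by the posteriors given by the entry at the start of that block.

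The joint law of the message and the overwritten table is $P(x)$ times the law of an independent table. So the message has conditional law $P$, and the mean entropy of $P$ is $\sum_k\mathbb E\iota_k$ nats.

Let $\omega_k+t$ be the state obtained by adding $t$ to $\theta_k$ while keeping every $(X_i,Z_i)$. This *shift* preserves $\pi_k$ and the message.

By Lemma 7, shifting any set of blocks by at most $0.4\delta$ gives a close model. The file then changes with probability at most $\rho$. Chaining $\lfloor1/(2\rho)\rfloor$ such steps, we obtain the following fact.

> **(A)** Let $\tau=0.4\delta\lfloor1/(2\rho)\rfloor\ge\delta/(10\rho)$. Given the states and the table, shifting any set of blocks by $t\le\tau$ leaves the file unchanged with probability at least $1/2$.

Shifts also change the surprisal. Put $c_1=1/6400$.

> **(B)** If $E=10\ln N$ and $E/t$ is a positive integer, then $\Delta_k:=|\iota_k(\omega_k+t)-\iota_k(\omega_k)|$ satisfies $\mathbb E\Delta_k\ge c_1b_kt$ and $\mathbb P[\Delta_k>c_1b_kt/2]\ge c_1/4$.

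To prove (B), note that $H_E\le25N^{-7}\le\frac12\ln N$. The function $\theta\mapsto H_{|\theta|}-H_{|\theta+E|}$ is therefore at least $E/20$ at zero. It is 4-Lipschitz, so it is at least $E/40$ on a $1/160$ fraction of the circle. This proves the bound on the mean for $t=E$. The triangle inequality and shift invariance extend it to $t=E/j$. The probability bound follows because $\Delta_k\le2b_kt$.

### B. What the File Reveals About a Block

Let $\mathcal S$ consist of the seed and the table before overwriting. It is independent of $\omega=(\omega_1,\dots,\omega_K)$, and $Y$ is a function of $(\mathcal S,\omega)$. Put $\mathcal F_k=(\mathcal S,\omega_1,\dots,\omega_{k-1})$. Let $\phi_k$ be the conditional density of $\omega_k$ given $(\mathcal F_k,Y)$, with respect to $\pi_k$. When no argument is shown, $\phi_k$ and $\iota_k$ are evaluated at $\omega_k$.

**Lemma 8.** *The following hold.*

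*(a) $\sum_k\mathbb E\ln\phi_k\le\mathbb E|Y|\ln2$, and $\mathbb E(\ln\phi_k)^-\le1$.*

*(b) $\mathbb E(\ln\phi_k-\iota_k)^-\le3W$.*

*(c) $\sum_k\mathbb E|\ln\phi_k-\iota_k|\le R+4(K-1)W+2K$.*

*Proof.* By Bayes' rule, $\sum_k\ln\phi_k=-\ln\mathbb P[Y\mid\mathcal S]$. Prefix-freeness bounds its mean by $\mathbb E|Y|\ln2$. Also $\mathbb E[1/\phi_k]\le1$ and $z^-\le e^{-z}$. This proves (a).

Factoring $\phi_k$ into the densities of $\Sigma_k$ and of $X^{(k)}$ given $\Sigma_k$, we get

$$\ln\phi_k=\iota_k+j_k-w_k.$$

Here $e^{j_k}$ is the density of $\Sigma_k$ given $(\mathcal F_k,Y)$ relative to its prior, and

$$w_k=-\ln\mathbb P[X^{(k)}\mid\Sigma_k,\mathcal F_k,Y]\ge0.$$

As above, $\mathbb Ej_k^-\le1$. Since $(\Sigma_K,\mathcal F_K)$ determines the model, correctness gives $w_K=0$.

For $k<K$, knowledge of $(\Sigma_k,\mathcal F_k,Y)$ lets us run the decoder on the table overwritten in blocks $1,\dots,k$ only. This run agrees with the true run until the decoder calls $X_1^{n_k}$. List the contexts of length $n_k$ that it calls, in order, followed by the length-$n_k$ prefix of its output.

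The true prefix appears in this list, at a position with mean at most $L+1$. A positive integer variable with that mean has entropy at most $1+\ln(L+1)\le2W$ nats. Hence $\mathbb Ew_k\le2W$, which gives (b).

By (a) and the definition of $R$, we have $\sum_k\mathbb E(j_k-w_k)\le R$. Part (c) now follows from $|j_k-w_k|\le(j_k-w_k)+2j_k^-+2w_k$. ∎

### C. What Reproducibility Hides

Fix $0<t_0\le\tau$. Draw independent fair bits $V_1,\dots,V_K$, and set $\omega_k'=\omega_k+V_kt_0$. Let $\mu$ be the law of $(\mathcal S,\omega,V,Y)$. Let $\nu$ be $\mu$ conditioned on the event that $\omega$ and $\omega'$ give the same file. In probabilities under $\mu$ and $\nu$ below, the index $k$ is also chosen uniformly from $\{1,\dots,K\}$.

**Lemma 9.** *Let $t=qt_0$ for a positive integer $q$. Let $B_k$ be sets of states, possibly depending on $(\mathcal F_k,Y)$. Then*

$$\nu\Big[\,|\ln\phi_k(\omega_k+t)-\ln\phi_k(\omega_k)|>2\ \text{ or }\ \omega_k+t\in B_k\Big]\le15\,\mu[\omega_k\in B_k]+\frac{48q^2}K+\frac1{\sqrt K}.$$

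*Proof.* Let $\mu'$ be the law of $(\mathcal S,\omega,V,Y)$ when $Y$ is computed from $\omega'$. Conditioning $\mu'$ on agreement also gives $\nu$. By (A), $\nu\le2\mu$ and $\nu\le2\mu'$, so both $\mathrm{KL}(\nu\|\mu)$ and $\mathrm{KL}(\nu\|\mu')$ are at most $\ln2$.

Let $\mu_k,\mu_k',\nu_k$ be the conditional laws of $(\omega_k,V_k)$ given the *history* $(\mathcal F_k,Y,V_1^{k-1})$. The chain rule gives

$$\sum_k\mathbb E_\nu\mathrm{KL}(\nu_k\|\mu_k)\le\ln2,\qquad\sum_k\mathbb E_\nu\mathrm{KL}(\nu_k\|\mu_k')\le\ln2. \tag{5}$$

Consequently $\sum_k\mathbb E_\nu\|\sqrt{\mu_k}-\sqrt{\mu_k'}\|_2^2\le4\ln2$.

Relative to $\pi_k$ times a fair bit, $\mu_k$ has density $\phi_k(\omega_k)$. Since $\omega'$ is independent of $V$ and has the law of $\omega$, the density of $\mu_k'$ is $\phi_k'(\omega_k+V_kt_0)$. Here $\phi_k'$ is $\phi_k$ evaluated with the shifted past. Thus

$$\begin{aligned}\|\sqrt{\mu_k}-\sqrt{\mu_k'}\|_2^2&=\tfrac12\big\|\sqrt{\phi_k}-\sqrt{\phi_k'}\big\|_2^2+\tfrac12\big\|\sqrt{\phi_k}-\sqrt{\phi_k'(\cdot+t_0)}\big\|_2^2\\&\ge\tfrac14\big\|\sqrt{\phi_k}-\sqrt{\phi_k(\cdot+t_0)}\big\|_2^2,\end{aligned}$$

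using the triangle inequality and shift invariance of $\pi_k$. Applying the triangle inequality along $q$ shifts, we get

$$\frac1K\sum_k\mathbb E_\nu\big\|\sqrt{\phi_k}-\sqrt{\phi_k(\cdot+t)}\big\|_2^2\le\frac{12q^2}K. \tag{6}$$

Now draw the history from $\nu$, but draw $\omega_k$ with density $\phi_k$. By (5) and Pinsker's inequality, this changes the probability in the lemma by at most $1/\sqrt K$.

Where the two logarithms differ by more than 2, we have $|\sqrt{\phi_k}-\sqrt{\phi_k(\cdot+t)}|\ge\sqrt{\phi_k}/2$. By (6), this event has probability at most $48q^2/K$.

Elsewhere $\phi_k\le e^2\phi_k(\cdot+t)$. So the rest of the event has conditional probability at most $e^2\int_{B_k}\phi_k\,d\pi_k$. Averaging over the history and using $\nu\le2\mu$ bounds it by $2e^2\mu[\omega_k\in B_k]\le15\,\mu[\omega_k\in B_k]$. ∎

### D. Proof of the Lower Bound in Theorem 1

**Proposition 4.** *There are absolute constants $c_2\in(0,1)$ and $K_0$ such that*

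$$R+2\ge c_2\min\{M\ln N,\Lambda\}, \tag{7}$$

$$R+6KW\ge c_2\min\{M\ln N,\Lambda\sqrt K\}\qquad(K_0\le K\le M). \tag{8}$$

*Proof.* Take $E=10\ln N$, and recall that $M\tau\ge\Lambda/10$.

For (7), let $K=1$ and $t=E/\lceil E/\tau\rceil$, so that $\frac12\min(E,\tau)\le t\le\tau$. Here $\ln\phi_1=-\ln\mathbb P[Y\mid\mathcal S]$ depends only on $(\mathcal S,Y)$. It therefore takes the same value for $\omega_1$ and $\omega_1+t$ whenever their files agree. By (A), (B), and Lemma 8(c) applied to both states,

$$\tfrac12c_1Mt\le\mathbb E[\Delta_1\mathbf 1_{\text{files agree}}]\le2(R+2).$$

For (8), let $K_0=(50/c_1)^2$ and set

$$q=\lfloor\sqrt{c_1K}/50\rfloor\ge1,\qquad t=E/\lceil E/(q\tau)\rceil,\qquad t_0=t/q\le\tau.$$

Put $u=850(R+6KW)/(c_1K)$, and let $B_k$ be the set of states at which $|\ln\phi_k-\iota_k|>u$. Lemma 8(c) and Markov's inequality give $\mu[\omega_k\in B_k]\le c_1/850$. Under $\nu$, this probability is at most twice as large.

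If $\omega_k\notin B_k$ and the event of Lemma 9 does not occur, then $\Delta_k\le2u+2$. Hence

$$\nu[\Delta_k>2u+2]\le\frac{17c_1}{850}+\frac{48q^2}K+\frac1{\sqrt K}\le\frac{3c_1}{50}.$$

On the other hand, (A) and (B) give

$$\nu[\Delta_k>c_1Mt/(4K)]\ge c_1/8.$$

Since $c_1/8>3c_1/50$, we must have $2u+2>c_1Mt/(4K)$. As $u\ge1$ and $t\ge\frac12\min(E,q\tau)$, this proves (8). ∎

To finish, put

$$\Phi_1=\min\{M\ln N,\ \Lambda\sqrt M,\ \Lambda^2/W\},\qquad c_3=c_2/24,\qquad K=\lfloor(c_3\Phi_1/\Lambda)^2\rfloor\le M.$$

If $K\ge K_0$, the right side of (8) is at least $c_2c_3\Phi_1/2$, while $6KW\le6c_3^2\Phi_1$. So $R\ge c_2c_3\Phi_1/4$.

If $K<K_0$, then $\Phi_1=O(\min\{M\ln N,\Lambda\})$, and (7) gives $\Phi_1=O(R+2)$.

Finally, $\Phi\le(\Phi_1+\min\{M\ln N,\Lambda\})/\ln2$. One more use of (7) gives $\Phi=O(R+2)$. ∎

### E. Proof of Theorem 2

Fix a small $\beta>0$. By Lemma 7, we can choose $E$ so large that $\mathbb EH_{|\theta|}\le\beta$. The mean entropy of the model is then at most $\beta M$ nats.

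Choose an integer $Q$ with $t_0=2E/Q\le\min(0.4\delta,\beta)$. For this $t_0$ the files agree with probability at least $1-\rho$, so $\mu\ge(1-\rho)\nu$.

Let $B_k$ be the set of states at which $\ln\phi_k<\iota_k-\beta b_k$. By Lemma 8(b), $\mu[\omega_k\in B_k]\le6KW/(\beta M)$. The probability under $\nu$ that the event of Lemma 9 occurs for some $q\in\{1,\dots,Q\}$ is therefore at most

$$Q\Big(\frac{90KW}{\beta M}+\frac{48Q^2}K+\frac1{\sqrt K}\Big).$$

Choose the constant $K$ large, and then $\kappa$ small. Since $W\le\kappa M+1$, this bound is at most $\beta$ for all large $M$.

For every state, some $q\le Q$ has $|\theta_k+qt_0|\le\beta/2$. For that $q$, Lemma 7 gives $\iota_k(\omega_k+qt_0)\ge b_k(\ln N-\beta)$. Outside the exceptional event, we conclude that

$$\ln\phi_k(\omega_k)\ge\ln\phi_k(\omega_k+qt_0)-2\ge\lfloor M/K\rfloor(\ln N-2\beta)-2.$$

This holds with $\mu$-probability at least $(1-\rho)(1-\beta)$. Lemma 8(a) now gives

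$$\mathbb E|Y|\ln2\ge(1-\rho)(1-\beta)M(\ln N-2\beta)-O(K\log N).$$

Taking $\beta$ small in terms of $\gamma$ and $N$ completes the proof. ∎

## VI. Conclusion and Future Work

Reading another machine's file and reproducing it have very different worst-case costs. Tolerance costs $O(\ln c)$ bits per token at every message length. For a one-pass decoder, reproducibility costs an amount per token that grows with the length, until essentially no compression remains. A guarantee of identical files for long messages and arbitrary close models therefore requires exponentially many model calls, or giving up worst-case compression.

Three questions remain. The first is whether an efficient encoder can attain Theorem 1. The second is to find the constants, which we have not optimized. The third concerns real hardware. Our lower bounds use all the freedom in (1), including mismatch that depends on the message. We have run no experiments, and measured mismatch may have structure that makes reproducibility cheaper.

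## References

[1] C. Hu and J. Tang, "A model-driven lossless compression algorithm resistant to mismatch," arXiv:2601.17684, 2026.

[2] A. Adler and J. Tang, "Synchronizing probabilities in model-driven lossless compression," arXiv:2601.10678, 2026.

[3] A. Adler and J. Tang, "Efficient mismatch-tolerant coding for model-driven compression," ICML, 2026; arXiv:2612.14170.

[4] G. Delétang et al., "Language modeling is compression," ICLR, 2024.

[5] J. Ballé, N. Johnston, and D. Minnen, "Integer networks for data compression with latent-variable models," ICLR, 2019.

[6] B. Juba, A. T. Kalai, S. Khanna, and M. Sudan, "Compression without a common prior: An information-theoretic justification for ambiguity in language," ICS, 2011.

[7] E. Haramaty and M. Sudan, "Deterministic compression with uncertain priors," arXiv:1211.5718.

[8] M. Braverman and B. Juba, "The price of uncertain priors in source coding," arXiv:1811.08976.

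[9] Z. Wen and A. Gohari, "Stable source coding," arXiv:2601.16680, 2026.

[10] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," STOC, 2022.

[11] K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, and M. Hajiaghayi, "Replicable composition," arXiv:2604.10423, 2026.

[12] R. Raz, "A counterexample to strong parallel repetition," FOCS, 2008.

[13] B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, and D. Steurer, "Rounding parallel repetitions of unique games," FOCS, 2008.

[14] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson, "Spherical cubes and rounding in high dimensions," FOCS, 2008.

[15] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[16] O. Angel and Y. Spinka, "Pairwise optimal coupling of multiple random variables," arXiv:1903.00632.

[17] "DiFR: Inference verification despite nondeterminism," arXiv:2511.20621, 2025.

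[18] R. Lyons, R. Pemantle, and Y. Peres, "Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes," *Ann. Probab.*, 1995.

[19] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[20] T. Holenstein, "Parallel repetition: Simplification and the no-signaling case," *Theory of Computing*, 2009.

[21] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.
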